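# Minimax Bounds for Model-based Batch Learning of Hidden Parameter Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nair and Doshi-Velez (2020) show that a contextual MDP with horizon $L$ can be learned from polynomially many sampled contexts, given $L$ one-step transitions from each, a class of $N$ models, and concentratability $C$. They ask what happens when the context is hidden. We show that their guarantee then fails, even for two models and constant $C$, and we determine what replaces it. Suppose that there are $K$ possible contexts and that the batch contains $n$ transitions from each of $m\le\sqrt K$ sampled ones. The minimax error in value is, up to universal constants,
$$\min\left\{L,\ \frac{CL^2\log K}{n}+L\sqrt{\frac{\log N}{m}}\right\}.$$
No separation between contexts is assumed. The rate $1/n$, where the usual simulation lemma gives $1/\sqrt n$, comes from a second-order simulation lemma for history-dependent policies. When $K$ is small and $n=L$, we show that error $\epsilon$ takes $(CL/\epsilon)^{\Theta(K)}$ sampled contexts, so the dependence on concentratability is no longer linear.

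## 1 Introduction

Batch data for sequential decisions often consist of a few records from each of many individuals. A hospital may hold a handful of responses to treatment for every patient, and a manufacturer a few logged maneuvers for every vehicle. We know which records belong together, but usually not the traits that make one individual respond differently from another.

Hidden Parameter MDPs (HiP-MDPs; Doshi-Velez and Konidaris, 2016), also called latent MDPs, model this situation. Nair and Doshi-Velez (2020) study the version in which the context $\theta$ is observed. Their model-based learner receives $L$ independent one-step transitions from each sampled context, and their Corollary 5.3.1 states that $O(CL^6\log(LN/\delta)/\epsilon^2)$ contexts suffice, however many are possible. They present this as a step toward HiP-MDPs and leave the hidden case open.

We keep their data generation process, erase the labels $\theta$, and ask: how many transitions must each context supply before concentratability and a finite model class suffice for learning?

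The answer is $\Theta(CL^2\log K/\epsilon)$. Above this threshold, maximum likelihood succeeds with $O(L^2\log N/\epsilon^2)$ sampled contexts. Below it, every learner needs more than $\sqrt K$, even to choose between two models. With only $L$ transitions per context, the error stays $\Omega(L)$ until more than $K$ contexts have been sampled.

The threshold is linear in $1/\epsilon$. Estimating each context's transitions and applying a sharp first-order simulation lemma would call for $CL^3\log K/\epsilon^2$ transitions. We show that first-order errors average out across contexts, and our lower bound shows that second-order errors do not. We also treat small $K$, where more contexts can make up for fewer transitions, at a cost whose exponent is $\Theta(K)$.

## 2 Related Work

Batch learning under concentratability is well understood when nothing is hidden. Chen and Jiang (2019) give the bounds that Nair and Doshi-Velez extend. Li et al. (2024) settle the tabular rate, and Wang et al. (2024) sharpen the horizon dependence for model classes using Hellinger distance. Foster et al. (2022) prove lower bounds for value-based learning with state spaces so large that sampled transitions cannot be chained. Our first construction borrows that idea, but it has only two models, and what is hidden is redrawn for each individual.

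For latent MDPs, one line of work assumes that contexts are separated (Brunskill and Li, 2013; Kausik et al., 2023; Chen et al., 2024). Without separation, Kwon et al. (2021) prove an online lower bound exponential in $K$, and Kwon et al. (2023) prove lower bounds by moment matching, a technique we use in Section 4.3. The closest positive result is that of Kwon et al. (2024), who use trajectories with interventions and a coverage coefficient over tuples of up to $2K-1$ state-action pairs. Their bounds are exponential in $K$. We use one-step data and ordinary concentratability, and our main bound is logarithmic in $K$.

Statistically, the batch is a mixture observed through grouped samples (Rabani et al., 2014; Vandermeulen and Scott, 2019). A bias of order $1/n$ is familiar from the incidental parameter problem (Neyman and Scott, 1948), and in smooth panel models it can be reduced further (Hahn and Newey, 2004; Beyhum et al., 2026). Our analysis uses the standard sample-split one-step correction, which also underlies doubly robust policy evaluation (Kallus and Uehara, 2020). What is new is a remainder bound with the exact dependence on $C$ and $L$, requiring no regularity of the transitions, together with a matching lower bound.

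## 3 Notation and Background

**HiP-MDPs.** Fix finite sets $S$ and $A$, a horizon $L$, a known reward $R:S\times A\to[0,1]$, and a known initial distribution. A *kernel* is a map $T:S\times A\to\Delta(S)$. A HiP-MDP $M$ consists of a distribution $\mathcal P_\Theta$ over contexts and a kernel $T_\theta$ for each context. The context is drawn once per episode and is not revealed. Policies may be randomized and may depend on the whole history. We write $v_\pi(T)=\mathbb E\sum_{l=0}^{L-1}R(s_l,a_l)$ and $v_\pi(M)=\mathbb E_\theta\, v_\pi(T_\theta)$.

**Setting.** Let $\mu$ be a known distribution on $S\times A$ with full support, and let $Q_T(s,a,s')=\mu(s,a)T(s'|s,a)$.

**Definition 3.1 (Data Generation Process).** A *group* is formed by drawing $\theta\sim\mathcal P_\Theta$, drawing $n$ independent transitions from $Q_{T_\theta}$, and discarding $\theta$. Its law is $G_M=\mathbb E_\theta\, Q_{T_\theta}^{\otimes n}$. The batch consists of $m$ independent groups.

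With $n=L$ and $\theta$ retained, this is Definition 5.1.1 of Nair and Doshi-Velez. Following their concentratability assumption, we call a kernel *covered* if, under it,
$$\Pr[s_l=s,\ a_l=a]\le C\mu(s,a)\quad\text{for every policy, every } l<L,\text{ and every }(s,a).$$

**Assumption 3.1.** The learner is given a class $\mathcal H$ of at most $N$ HiP-MDPs that contains the true one. Each has at most $K$ contexts, and all of their kernels are covered.

Requiring coverage of every hypothesis loses nothing, since the learner can delete those that violate it.

**Goal.** The error of a policy $\hat\pi$ is $\max_\pi v_\pi(M)-v_{\hat\pi}(M)$. Let $\mathcal E(m,n)$ be the minimax expected error over all problems satisfying Assumption 3.1, with no limit on $|S|$ or $|A|$. Throughout, $K,N\ge2$, $C\ge18$ and $L\ge16$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $c,c'$ denote positive universal constants.

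## 4 Lower Bounds for Model-based Learning

### 4.1 A Hard Family of HiP-MDPs

We construct problems in which a trajectory is likely to meet a few informative transitions that fit together, while a sampled transition is rarely informative at all.

The ingredients are a distribution $\mathcal P_\Theta$, a finite set $X$ of *tags*, *clue probabilities* $w(x,\theta)\in[0,1]$, *labels* $y(x,\theta)\in\{0,1\}$, and numbers $p,q\in(0,1]$. From these we build two HiP-MDPs $M_0$ and $M_1$.

The actions are $\mathsf{wait}$, $0$ and $1$. The states are $\mathsf{start}$, $\mathsf{good}$, $\mathsf{bad}$, and the *tagged* states $(x,z)$ with $x\in X$ and $z\in\{\bot,0,1\}$. The states $\mathsf{good}$ and $\mathsf{bad}$ are absorbing. The reward is $1$ at $\mathsf{good}$ and $0$ elsewhere. In $M_b$, transitions are as follows.

- From the initial state $\mathsf{start}$, every action leads with probability $q$ to $(x,\bot)$ for a uniform $x$, and otherwise to $\mathsf{bad}$.
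- At $(x,z)$, the action $\mathsf{wait}$ *fires* with probability $p$ and leads to $(x,z')$, where the *clue* $z'$ is drawn from $\mathrm{Bern}(w(x,\theta))$. Otherwise it leads to $(x,\bot)$.
- At $(x,z)$, a *guess* $a\in\{0,1\}$ *fires* with probability $p$. It then leads to $\mathsf{good}$ if $a=y(x,\theta)\oplus b$, and to $\mathsf{bad}$ if not. If it does not fire, the state is unchanged.

Let $\mu$ give mass $q/(C|X|)$ to each of the $9|X|$ tagged state-action pairs. Divide the remaining mass, which is at least $1/2$, equally among the other nine pairs, so that each gets at least $1/C$. A given tag is entered with probability $q/|X|$ and never changes. Hence every kernel is covered.

The *skeleton* of a group lists its state-action pairs, which transitions fired, and the outcomes of all other transitions. It is independent of $\theta$, and its law does not depend on $b$. The number of firing transitions is $F\sim\mathrm{Bin}(n,9pq/C)$, and given $F$ their tags are independent and uniform.

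**Lemma 4.1.** *Let $J$ be an integer with $1\le J\le L/16$, and let $\lambda>0$. Suppose that:*

1. *for all $x$ and $\theta$, a fixed rule recovers $y(x,\theta)$ from $x$ and $J$ independent clues with probability at least $7/8$;*
2. *$\mathrm{TV}(G_{M_0},G_{M_1})\le 1/(2m)$ whenever $\mathbb EF\le\lambda$.*

*Then for suitable $p$ and $q$, every learner has expected error at least $\frac{3L}{32}\min\{1,\frac{CL\lambda}{144Jn}\}$ on $M_0$ or $M_1$.*

*Proof.* Take $p=16J/L$ and $q=\min\{1,CL\lambda/(144Jn)\}$. Then $\mathbb EF\le\lambda$, so the two laws of the batch are within total variation $1/2$.

In $M_b$, consider the policy that waits for $J$ clues, computes an estimate $\hat y$, and then plays $\hat y\oplus b$ forever. Given that it enters the tagged states, the time $\tau$ that it spends there has mean $(J+1)/p\le L/8$. If $\hat y$ is correct, it earns at least $L-1-\tau$. Its value is therefore at least
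$$q\left(\tfrac78(L-1)-\tfrac L8\right)\ge\tfrac{11}{16}qL.$$

Now run any policy $\pi$ in $M_0$ and $M_1$ with the same $\theta$ and the same randomness. The runs agree until a guess fires, and then only one reaches $\mathsf{good}$. Thus $v_\pi(M_0)+v_\pi(M_1)\le qL$, and the two errors of $\pi$ sum to at least $\frac38qL$.

Errors are nonnegative, and the two batches can be coupled to agree with probability at least $1/2$. So the learner's two expected errors sum to at least $\frac3{16}qL$. ∎

The proof is unchanged if both the returned policy and the optimal policy are told $\theta$. The difficulty thus comes from the missing labels in the batch, and it persists even if contexts are observed at deployment.

### 4.2 Impossibility of Learning from Short Groups

In our first instance, the models are distinguished by two firing transitions with the same tag. A trajectory keeps its tag, whereas each sampled transition has a fresh one.

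**Theorem 4.2.** *For all $m$ and $n$, already with two models and three actions,*
$$\mathcal E(m,n)\gtrsim\min\left\{L,\ \frac{CL^2}{n}\log\Big(1+\frac Km\Big)\right\}.$$

*Proof.* Let $r=\lfloor\log_2K\rfloor$, let $\theta$ be uniform on $\mathbb F_2^r$, and let $X=\mathbb F_2^r\setminus\{0\}$, so that $|X|\ge K/4$. Put $w(x,\theta)=y(x,\theta)=\langle x,\theta\rangle$. Condition 1 of Lemma 4.1 holds with $J=1$.

Condition on the skeleton. The outcome of a firing transition with tag $x$ is determined by one bit, which is $\langle x,\theta\rangle$ for $\mathsf{wait}$ and $\langle x,\theta\rangle\oplus b$ for a guess. If the $F$ tags are linearly independent, these bits are independent and uniform for both values of $b$.

Each nonempty subset of the $F$ tags sums to zero with probability at most $1/|X|$. Hence, when $\mathbb EF\le\lambda$,
$$\mathrm{TV}(G_{M_0},G_{M_1})\le\frac{\mathbb E2^F-1}{|X|}\le\frac{4(e^\lambda-1)}{K}.$$
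Condition 2 holds with $\lambda=\log(1+K/(8m))$, which is at least $\frac18\log(1+K/m)$ by concavity. ∎

Taking $n=L$ and $K\ge m$ gives error $\Omega(L)$ with $C=18$ and $N=2$. So once the labels are erased, the sample complexity under the protocol of Nair and Doshi-Velez is not bounded by *any* function of $C,L,N,\epsilon$ and $\delta$.

There is also a more ordinary cost, that of learning $\mathcal P_\Theta$. We prove the following in Appendix A.5.

**Proposition 4.3.** *If $m\le K$, then $\mathcal E(m,n)\gtrsim L\min\{1,\sqrt{(\log N)/m}\}$ for every $n$.*

### 4.3 Hardness with Few Contexts

The previous instance has many states and many contexts. A polynomial-size batch faces almost the same barrier without either.

**Theorem 4.4.** *Let $k$ be an integer with $1\le k\le K-1$ and $96k^2\le L$. For all $m$ and $n$, already with two models, six states and three actions,*
$$\mathcal E(m,n)\gtrsim\min\left\{L,\ \frac{CL^2}{kn}\,m^{-1/k}\right\}.$$

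*Proof.* Use a single tag. Let $\theta\sim\mathrm{Bin}(k,1/2)$, $w=\theta/k$ and $y=\theta\bmod2$. Given $J=6k^2$ clues, round $k$ times their mean to the nearest integer. By Hoeffding's inequality, this differs from $\theta$ with probability at most $2e^{-3}<1/8$, which gives Condition 1.

Condition on a skeleton with $F<k$. The probability of any given string of clues is a polynomial $P(\theta)$ of degree less than $k$. Its $k$th finite difference vanishes:
$$\sum_{\theta=0}^k(-1)^\theta\binom k\theta P(\theta)=0.$$
So $y$ is uniform and independent of the clues. The outcomes of firing guesses are determined by $y\oplus b$. The conditional law of the group therefore does not depend on $b$, and
$$\mathrm{TV}(G_{M_0},G_{M_1})\le\Pr[F\ge k]\le(e\,\mathbb EF/k)^k.$$
Condition 2 holds with $\lambda=(k/e)(2m)^{-1/k}$. ∎

When $K$ and $L$ permit the choice $k=\lceil\log 2m\rceil$, the bound is of order $\min\{L,\ CL^2/(n\log2m)\}$.

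## 5 Matching Upper Bounds

The learner chooses the $\hat M\in\mathcal H$ that maximizes the likelihood of the $m$ groups, and returns an optimal policy for $\hat M$. Like Nair and Doshi-Velez, we treat planning as an oracle.

Write $Pf$ for the mean of $f$ under $P$. Let $D(P,Q)=\sum(\sqrt P-\sqrt Q)^2$ be the squared Hellinger distance, and set
$$d(T,U)=D(Q_T,Q_U),\qquad \beta=\frac{CL\log 2K}{n}.$$

### 5.1 A Second-Order Simulation Lemma

Fix a policy $\pi$ and write $\bar v=v_\pi/L\in[0,1]$. Near a covered kernel, $\bar v$ is approximately the mean of a function of one transition, even though $\pi$ may use its whole history.

**Lemma 5.1.** *For every covered kernel $U$, there is a function $\psi_U:S\times A\times S\to\mathbb R$ with $Q_U\psi_U=0$, $|\psi_U|\le CL$ and $Q_U\psi_U^2\le CL$, such that for every kernel $T$, covered or not, the remainder*
$$\Delta_U(T)=\bar v(T)-\bar v(U)-Q_T\psi_U$$
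*satisfies $|\Delta_U(T)|\le11\,CL\,d(T,U)$.*

We use half of a group to choose $U$ and the other half to estimate $Q_T\psi_U$. This gives the statistic below, which is needed only in the analysis. Here $\mathbb E_T$ is expectation over a group drawn from $Q_T^{\otimes n}$.

**Lemma 5.2.** *Let $n\ge2$, and let $\mathcal T$ be a set of at most $2K$ covered kernels. There is a function $Y$ of one group, with bias $B(T)=\bar v(T)-\mathbb E_TY$, such that for all $T,T'\in\mathcal T$:*

*(a) $|B(T)|\lesssim\beta$;*

*(b) $\mathbb E_TY^2\lesssim(1+\beta)^2$;*

*(c) $|B(T)-B(T')|\lesssim\beta\min\{1,\sqrt{n\,d(T,T')}\}$.*

The lemmas are proved in Appendices A.2 and A.3. The standard facts (H1)–(H4) used below are in Appendix A.1.

### 5.2 The Minimax Rate with Many Contexts

**Theorem 5.3.** *For all $m$ and $n$, with probability at least $1-\delta$, the maximum likelihood learner has error*
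$$O\left(\frac{CL^2\log K}{n}+L\sqrt{\frac{\log(N/\delta)}{m}}\right).$$
*The same bound without $\delta$ holds in expectation.*

*Proof.* The error is at most $L$, so we may assume $\beta\le1$, which implies $n\ge2$.

Fix $M'\in\mathcal H$ and a policy $\pi$, and put $\zeta=\frac12D(G_M,G_{M'})\in[0,1]$. Apply Lemma 5.2 to the kernels of $M$ and $M'$. Let $B(M)$ denote the average of $B$ over the contexts of $M$. Then $\bar v(M)=G_MY+B(M)$, and likewise for $M'$. By (b) and (H2),
$$|\bar v(M)-\bar v(M')|\lesssim|B(M)-B(M')|+(1+\beta)\sqrt\zeta.\tag{1}$$
By (a), this is $O(\beta+\sqrt\zeta)$.

The inequality is deterministic and holds for all $\pi$ and $M'$, so it applies to $M'=\hat M$. The learner's error is at most $2\max_\pi|v_\pi(M)-v_\pi(\hat M)|$. Finally, (H4) gives $\zeta\le\log(N/\delta)/m$ with probability at least $1-\delta$, and $\mathbb E\zeta\lesssim(\log N)/m$. ∎

Combining this with Theorem 4.2 and Proposition 4.3 gives our main result.

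**Corollary 5.4 (Minimax Rate).** *For all $n$ and all $m\le\sqrt K$,*
$$\mathcal E(m,n)\asymp\min\left\{L,\ \frac{CL^2\log K}{n}+L\sqrt{\frac{\log N}{m}}\right\}.$$
*Moreover, for $\epsilon<cL$:*

- *if $n\ge c'CL^2\log K/\epsilon$, then $O(L^2\log N/\epsilon^2)$ groups give expected error $\epsilon$;*
- *if $n\le cCL^2\log K/\epsilon$, then more than $\sqrt K$ groups are needed.*

The same proof allows $K^\alpha$ in place of $\sqrt K$ for any fixed $\alpha<1$, with constants depending on $\alpha$.

### 5.3 Sample Complexity with Few Contexts

For fixed $K$, the term of order $1/n$ does shrink as $m$ grows, and Theorem 4.4 has the right form. The following is proved in Appendix A.4.

**Theorem 5.5.** *If $n\ge2K$, the maximum likelihood learner has expected error*
$$O\left(K^4\,\frac{CL^2}{n}\Big(\frac{\log N}{m}\Big)^{\frac1{8K-4}}+L\sqrt{\frac{\log N}{m}}\right).$$

Solving for $m$ here and in Theorem 4.4 with $k=K-1$ gives the following.

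**Corollary 5.6.** *Let $L\ge96K^2$, $n\ge2K$ and $\epsilon<cL$. The least $m$ with $\mathcal E(m,n)\le\epsilon$ satisfies*
$$\Big(\frac{c\,CL^2}{Kn\epsilon}\Big)^{K-1}\le m\le\left[\Big(\frac{c'K^4CL^2}{n\epsilon}\Big)^{8K-4}+\frac{c'L^2}{\epsilon^2}\right]\log N.$$
*In particular, if $n=L$ and $CL/\epsilon\ge c'K^2$, then $m=(CL/\epsilon)^{\Theta(K)}$ up to the factor $\log N$.*

## 6 Discussion

The model-based guarantee of Nair and Doshi-Velez extends to hidden contexts only if each context supplies more data. A bound on $m$ that is free of $K$ requires order $CL^2\log K/\epsilon$ transitions per context, and that many suffice. Concentratability is then paid for entirely in the length of each group.

Our examples also carry their comparison of imitation and model-based learning over to HiP-MDPs. In the instance of Theorem 4.2, fix a deterministic optimal policy for each model, and suppose that the expert follows the correct one. Let the learner return either policy that is consistent with $m$ expert trajectories. If the wrong policy departs from an expert trajectory with probability $\rho$, it loses at most $L\rho$ and survives with probability $(1-\rho)^m$. Imitation thus has expected error at most $L/(m+1)$. Learning from the same number of one-step transitions, in groups of $L$, has error $\Omega(L)$ for all $m\le K$.

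Two questions remain. The first is the exact rate when $m$ exceeds $K$ but is not exponential in it. There our bounds on the $1/n$ term differ by a factor of $O(\log K\log 2m)$, provided $\log 2m\le c\min\{K,\sqrt L\}$. The second is the constant in the exponent of Corollary 5.6.

## 7 Broader Impact

These results bear on the design of retrospective studies: when individuals differ in unrecorded ways, enrolling more of them can be a very poor substitute for observing each one longer. The lower bounds are worst-case. The upper bounds assume a correct model class, sampling that does not depend on the hidden context, and exact planning, none of which should be taken for granted in clinical use.

## A Proofs

### A.1 Facts about Hellinger Distance

**(H1)** $D/2\le\mathrm{TV}\le\sqrt D$, and $1-\frac12D(P^{\otimes h},Q^{\otimes h})=(1-\frac12D(P,Q))^h$. In particular, $D(P^{\otimes h},Q^{\otimes h})\le hD(P,Q)$. Also, $\sqrt D$ is a metric.

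**(H2)** $|Pf-Qf|\le\sqrt{2(Pf^2+Qf^2)D(P,Q)}$. This is Cauchy–Schwarz applied to $P-Q=(\sqrt P+\sqrt Q)(\sqrt P-\sqrt Q)$.

**(H3)** $Pf^2\le2Qf^2+2\|f\|_\infty^2D(P,Q)$. This follows from $P\le2Q+2(\sqrt P-\sqrt Q)^2$.

**(H4)** Let $\hat P$ maximize the likelihood of $h$ independent draws from $P$, among at most $N$ candidates that include $P$. Then
$$\Pr[D(\hat P,P)>u]\le Ne^{-hu/2},\qquad\big(\mathbb E\,D(\hat P,P)^2\big)^{1/2}\lesssim\frac{\log2N}{h}.$$
Indeed, by Markov's inequality for the square root of the likelihood ratio, a candidate $Q$ is at least as likely as $P$ with probability at most $(1-D(P,Q)/2)^h$. Take a union bound, and integrate the tail.

### A.2 Proof of Lemma 5.1

In this proof, $\mathbb E$ refers to a trajectory of $\pi$ under $U$. Let $\xi_l=(s_l,a_l,s_{l+1})$ for $0\le l<L$, and let $g\in[0,1]$ be the total reward divided by $L$. Coverage gives $\Pr[\xi_l=\xi]\le CQ_U(\xi)$.

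**The linear term.** Define
$$\psi_0(\xi)=\frac{\sum_l\mathbb E[g\,\mathbf 1\{\xi_l=\xi\}]}{Q_U(\xi)}$$
when $Q_U(\xi)>0$, and $\psi_0(\xi)=0$ otherwise. Then $0\le\psi_0\le CL$, and for every $f$,
$$Q_U(\psi_0f)=\mathbb E\Big[g\sum_lf(\xi_l)\Big].\tag{2}$$
Let $\psi_U(s,a,s')=\psi_0(s,a,s')-\sum_{s''}U(s''|s,a)\psi_0(s,a,s'')$. Then $|\psi_U|\le CL$ and $Q_U\psi_U=0$, and the variables $\psi_U(\xi_l)$ are martingale differences. By (2), Cauchy–Schwarz and coverage,
$$Q_U\psi_U^2=Q_U(\psi_0\psi_U)\le\Big(\sum_l\mathbb E\,\psi_U(\xi_l)^2\Big)^{1/2}\le\big(CL\,Q_U\psi_U^2\big)^{1/2}.$$
Hence $Q_U\psi_U^2\le CL$.

**Reduction to a one-sided bound.** Let $\eta=CL\,d(T,U)$ and $D_l=D(T(\cdot|s_l,a_l),U(\cdot|s_l,a_l))$. Coverage gives $\sum_l\mathbb ED_l\le\eta$. Put
$$u_l=\frac{T(s_{l+1}|s_l,a_l)}{U(s_{l+1}|s_l,a_l)}-1,\qquad\Lambda=\prod_l(1+u_l),\qquad\rho=1+\sum_lu_l-\Lambda.$$
Since $\psi_0$ vanishes off the support of $Q_U$, equation (2) gives
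$$Q_T\psi_U=Q_T\psi_0-Q_U\psi_0=\mathbb E\Big[g\sum_lu_l\Big].$$
Therefore
$$\Delta_U(T)=\big(\bar v(T)-\mathbb E[g\Lambda]\big)-\mathbb E[g\rho].$$

The first term is the contribution to $\bar v(T)$ of trajectories that are impossible under $U$, so it lies in $[0,1-\mathbb E\Lambda]$. Write $\rho^+$ and $\rho^-$ for the positive and negative parts of $\rho$. Then
$$-\mathbb E\rho^+\le\Delta_U(T)\le1-\mathbb E\Lambda+\mathbb E\rho^-=\mathbb E\rho^+-\sum_l\mathbb Eu_l.$$
Let $\mathbb E_l$ condition on the history through $a_l$. The quantity $-\mathbb E_lu_l$ is the mass that $T(\cdot|s_l,a_l)$ puts outside the support of $U(\cdot|s_l,a_l)$, which is at most $D_l$. Thus
$$|\Delta_U(T)|\le\mathbb E\rho^++\eta.\tag{3}$$

**Bounding $\rho^+$.** Define
$$\phi_l=\sqrt{1+u_l}-1,\qquad V=\sum_l\phi_l^2,\qquad W=\sum_l(\phi_l-\mathbb E_l\phi_l).$$
We have $\mathbb E_l\phi_l^2\le D_l$ and $\mathbb E_l\phi_l=-D_l/2\le0$. Consequently,
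$$\mathbb EW^2\le\mathbb EV\le\eta,\qquad\sum_lu_l=2\sum_l\phi_l+V\le2W+V.$$

Suppose first that every $\phi_l\ge-1/2$. Since $\log(1+t)\ge t-t^2$ for $t\ge-1/2$,
$$\Lambda\ge1+\log\Lambda\ge1+2\sum_l\phi_l-2V,$$
and so $\rho\le3V$.

Otherwise $V>1/4$. Using only $\Lambda\ge0$, we get
$$\rho\le1+2W+V\le2+W^2+V\le W^2+9V.$$

In both cases $\rho^+\le W^2+9V$. Hence $\mathbb E\rho^+\le10\eta$, and (3) completes the proof. ∎

### A.3 Proof of Lemma 5.2

Let $h=\lfloor n/2\rfloor\ge n/3$. Let $U\in\mathcal T$ maximize the likelihood of the first $h$ transitions of the group, breaking ties by a fixed rule. With $\xi_1,\dots,\xi_h$ denoting the next $h$ transitions, define
$$Y=\bar v(U)+\frac1h\sum_{i=1}^h\psi_U(\xi_i).$$
By (H4), the variable $\eta=CL\,d(T,U)$ satisfies $(\mathbb E_T\eta^2)^{1/2}\lesssim\beta$.

**Parts (a) and (b).** Given $U$, the mean of $Y$ is $\bar v(T)-\Delta_U(T)$. So $B(T)=\mathbb E_T\Delta_U(T)$, and Lemma 5.1 gives (a). The conditional mean is at most $1+11\eta$ in absolute value. By (H3), the conditional variance is at most
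$$\frac{Q_T\psi_U^2}{h}\le\frac{2CL(1+\eta)}{h}\lesssim\beta(1+\eta).$$
This gives (b).

**A smoothness bound.** We claim that for any covered $T$ and $U$ and any kernel $T'$,
$$|\Delta_U(T')-\Delta_U(T)|\lesssim CL\Big(\sqrt{d(T,U)\,d(T,T')}+d(T,T')\Big).\tag{4}$$
Let $f$ be $\psi_T-\psi_U$ minus its conditional mean given $(s,a)$ under $T$. Then $|f|\le4CL$. Put $\sigma^2=Q_Tf^2$. Expanding the definitions shows that for every kernel $T'$,
$$Q_{T'}f=\Delta_U(T')-\Delta_U(T)-\Delta_T(T').\tag{5}$$

Apply (5) to the kernel $T''=(1+f/(66CL))\,T$. It satisfies $Q_{T''}f=\sigma^2/(66CL)$ and $d(T,T'')\le\sigma^2/(66CL)^2$. Lemma 5.1 and the inequality $d(T'',U)\le2d(T,U)+2d(T,T'')$ give
$$\frac{\sigma^2}{66CL}\le33CL\big(d(T,U)+d(T,T'')\big)\le33CL\,d(T,U)+\frac{\sigma^2}{132CL}.$$
Thus $\sigma\le66CL\sqrt{d(T,U)}$. Since $Q_Tf=0$, (H2) and (H3) give
$$|Q_{T'}f|\lesssim\sigma\sqrt{d(T,T')}+CL\,d(T,T').$$
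Substituting this in (5), and bounding $\Delta_T(T')$ by Lemma 5.1, proves (4).

**Part (c).** By (a), we may assume that $d'=d(T,T')\le1/n$. With $U$ again the maximum likelihood kernel, write
$$B(T)-B(T')=\mathbb E_T[\Delta_U(T)-\Delta_U(T')]+(\mathbb E_T-\mathbb E_{T'})\Delta_U(T').$$
By (4) and (H4), the first term is at most a constant times
$$CL\Big(\sqrt{d'\log(2K)/n}+d'\Big)\lesssim\beta\sqrt{nd'}$$
in absolute value. The variable $\Delta_U(T')$ has second moment $O(\beta^2)$ under $T'$. The same holds under $T$, because $d(T',U)\le2d(T,U)+2/n$. By (H1) and (H2), the second term is also $O(\beta\sqrt{nd'})$. ∎

### A.4 Proof of Theorem 5.5

We use the following moment comparison of Wu and Yang (2020, Proposition 1).

> *Suppose that two distributions on $[-1,1]$ have at most $K$ atoms each, and that their first $2K-1$ moments differ by at most $\gamma$. Then their Wasserstein distance $W_1$ is $O(K\gamma^{1/(2K-1)})$.*

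Fix $M'$, $\pi$ and $\zeta$ as in the proof of Theorem 5.3, and let $\mathcal T$ be the set of kernels of $M$ and $M'$. Inequality (1) requires only $n\ge2$, so it remains to bound $|B(M)-B(M')|$. We may assume $|\mathcal T|\ge2$.

A group contains $2K$ disjoint blocks of length $\ell=\lfloor n/(2K)\rfloor\ge n/(4K)$. Let $\kappa(T,T')=\mathrm{TV}(Q_T^{\otimes\ell},Q_{T'}^{\otimes\ell})$. By (H1),
$$\kappa(T,T')\ge1-e^{-\ell d(T,T')/2}\gtrsim\frac{\min\{1,n\,d(T,T')\}}{K}.\tag{6}$$

We now find one statistic of a block that separates all pairs of kernels. There are $j\le2K^2$ unordered pairs of distinct kernels in $\mathcal T$. For the $i$th pair, choose an event $E_i$ that attains its total variation distance. Let $\omega_1,\dots,\omega_j$ be independent and uniform on $[0,1]$, and put
$$f=\frac1j\sum_i\omega_i\mathbf 1_{E_i},\qquad t(T)=Q_T^{\otimes\ell}f\in[0,1].$$
For the $i$th pair, given the other weights, $t(T)-t(T')$ is uniform on an interval of length $\kappa(T,T')/j$. Its absolute value is therefore below $\kappa(T,T')/(4j^2)$ with probability at most $1/(2j)$. By a union bound, we can fix weights for which this happens for no pair. Lemma 5.2(c) and (6) then give
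$$|B(T)-B(T')|\lesssim\beta\sqrt{K^5\,|t(T)-t(T')|}\qquad\text{for all }T,T'\in\mathcal T.\tag{7}$$

For $i\le2K-1$, the $i$th moment of $t(T_\theta)$ is the expected product of $f$ over $i$ blocks of a group. These moments differ between $M$ and $M'$ by at most $\mathrm{TV}(G_M,G_{M'})\le\sqrt{2\zeta}$. By the moment comparison, the random kernels $T$ of $M$ and $T'$ of $M'$ can be coupled so that
$$\mathbb E|t(T)-t(T')|\lesssim K\zeta^{1/(4K-2)}.$$
By (7) and Jensen's inequality, $|B(M)-B(M')|\lesssim K^3\beta\zeta^{1/(8K-4)}$.

Since $\zeta\le1$, inequality (1) with $M'=\hat M$ bounds the learner's error by a constant times $L(K^3\beta\zeta^{1/(8K-4)}+\sqrt\zeta)$. Take expectations, using Jensen's inequality, $\mathbb E\zeta\lesssim(\log N)/m$ and $\log2K\le K$. ∎

### A.5 Proof of Proposition 4.3

We use Assouad's method. Let
$$r=\min\{\lfloor\log_2N\rfloor,\lfloor K/2\rfloor\},\qquad\gamma=\tfrac16\min\{1,\sqrt{r/m}\}.$$
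The contexts are the pairs $(i,y)\in\mathbb Z_r\times\{0,1\}$. For $b\in\{0,1\}^r$, the model $M_b$ draws $i$ uniformly and sets $y=b_i$ with probability $\frac12+\gamma$.

The kernels do not depend on $b$, and the actions are $0$ and $1$. From $\mathsf{start}$, the process moves to $(1,x)$ for a uniform $x\in\mathbb Z_r$, and then to $(2,x+i)$. From there, action $y$ leads to $\mathsf{good}$ and the other action leads to $\mathsf{bad}$. These two states and the reward are as in Section 4.1. Let $\mu$ give mass $1/5$, spread uniformly, to each of $\mathsf{start}$, $\mathsf{good}$, $\mathsf{bad}$ and the two layers. Every kernel is covered, since $C\ge10$.

The history through $s_2$ reveals $i$, and given $i$ it is independent of $y$. The error of a policy in $M_b$ is therefore
$$\frac{2\gamma(L-3)}{r}\sum_i\Pr[a_2\ne b_i\mid i].$$

If $b$ and $b'$ differ only in coordinate $i$, their context distributions satisfy
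$$D=\frac2r\Big(1-\sqrt{1-4\gamma^2}\Big)\le\frac{8\gamma^2}{r}.$$
The batch is generated from $m$ independent contexts by a procedure that does not depend on $b$. Its two laws are thus within total variation $\sqrt{8m\gamma^2/r}\le1/2$. The learner's two probabilities of choosing wrongly at $i$ then sum to at least $1/2$.

Averaging over $b$ gives expected error at least $\gamma(L-3)/2$. When $m\le K$, we have $\lfloor K/2\rfloor\ge m/3$, and so $\gamma\gtrsim\min\{1,\sqrt{(\log N)/m}\}$. ∎
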